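# Blind Identification from Subspace Distance Alone: Sharp Thresholds on the Binary Symmetric Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver observes random codewords of an unknown member of a known family of binary $[n,k]$ codes through a binary symmetric channel (BSC). We determine what a minimum subspace distance of $2j$ guarantees when the crossover probability $p$ is fixed and $k,j$ grow linearly with $n$. Let $h$ be the binary entropy of $p$ and let $r=\min\{k,n-k\}$. If the limit of $j/(k+j)$ is below $h$, two codes can already require exponentially many received words. If it is above $h$, every family can be identified from $N_0+o(n)$ words, where $N_0=k(r-j)/(r-h(k+r))$, and some families require $N_0-o(n)$ words. For $k\le n/2$, the threshold is $(k-j)/(1-2h)$. Nothing is assumed about the number of codes, their Hamming distances, or their decodability. The guarantee is information-theoretic, and we do not give an efficient decoder.

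## I. Introduction

In blind identification, a receiver must decide from noisy codewords which code of a known family is in use [2], [3]. Singh, Krishnan and Yardi [1] observed that the family is a subspace code in the sense of Kötter and Kschischang [4]. This suggests judging a family by its minimum subspace distance.

The classical guarantee does not transfer to the BSC. It requires an error matrix of small rank, whereas independent bit flips produce nearly full rank. The decoder of [1] therefore first corrects individual words. Its guarantees require errors of weight less than half the Hamming distance of the pairwise sums of the codes. This leaves open what the subspace distance itself guarantees on the BSC.

We answer this question to first order, for families of equal dimension with fixed rate, relative distance and noise. Only the boundary value of the relative distance is left open. The contributions and organization are as follows.

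- Section II gives the model, earlier work and the tools we use.
- Section III states the thresholds (Theorem 1) and proves the guarantee. The main step is a structure theorem for an arbitrary random linear code of fixed dimension (Theorem 3). It finds a subspace $W$ such that, up to lower-order entropy terms, the transmitted words can be recovered modulo $W$ and the received words look uniform along $W$. Moreover, $W$ is almost independent of the words, given the code.
- Section IV shows that neither the distance threshold nor the number of words can be improved.

*Notation.* Logarithms are binary, and $(x)_+=\max\{x,0\}$. The row space of $Z$ is $\langle Z\rangle$. For a subspace $W$, the list of cosets of $W$ containing the rows of $Z$ is written $Z\bmod W$.

## II. System Model and Preliminaries

Fix a known $p\in(0,1/2)$, with binary entropy $h$. Let $\mathfrak C$ be a family of $k$-dimensional subspaces of $\mathbb F_2^n$. The transmitter selects $\mathcal C\in\mathfrak C$ and sends $N$ independent uniform codewords, the rows of $Z$. The receiver sees $Y=Z+E$, where $E$ has independent $\mathrm{Ber}(p)$ entries.

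Let $P_e(\mathfrak C,N)$ be the least worst-case error probability of a randomized decoder for $\mathcal C$. By the minimax theorem, it equals the largest Bayes error over all priors on $\mathfrak C$. In particular, it bounds the optimal error under the uniform prior used in [1].

### A. Code Identification: Earlier Work

The inner-product method [2] relies on low-weight dual codewords. Cluzeau and Tillich [3] give an information-theoretic lower bound on $N$, and show that logarithmically many words are the right order for LDPC codes. The information-counting argument in Section IV is of their type.

Capacities of matrix channels with rank-limited errors are studied in [6], [7]. Hassani, Kudekar, Mondelli and Urbanke [8] prove a sharp comparison of bit flips with erasures, for the transmitted word of one known linear code. To our knowledge, no earlier work determines the worst case for identification on the BSC at a given subspace distance.

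### B. Relation to Subspace Codes

The subspace distance is $d_s(U,V)=\dim(U+V)-\dim(U\cap V)$. Call $\mathfrak C$ an *$(n,k,j)$ family* if distinct members have distance at least $2j$. Equivalently, they intersect in dimension at most $k-j$.

If $\operatorname{rank}Z=k-\rho$, minimum subspace distance decoding succeeds whenever [5, Theorem 1]
$$2\operatorname{rank}E+\rho<j. \tag{1}$$
For $1\le j\le\min\{k,n-k\}$, the Singleton bound [4] gives
$$\log|\mathfrak C|\le 2+\min\{(n-k)(k-j+1),\ k(n-k-j+1)\}. \tag{2}$$
We also use the fact that $\mathbb F_2^m$ has at most $4\cdot2^{x(m-x)}$ subspaces of dimension $x$.

### C. Three Tools

**(T1) Additive structure.** There is an absolute constant $c_0$ with the following property. Suppose $K\ge2$ and a nonempty set $\mathcal U\subseteq\mathbb F_2^m$ contains at least $|\mathcal U|^3/K$ quadruples with $f_1+f_2=f_3+f_4$. Then there is a subspace $D$ with $|D|\le|\mathcal U|$, some coset of which contains at least $K^{-c_0}|\mathcal U|$ points of $\mathcal U$. This combines the Balog–Szemerédi–Gowers theorem [10] with the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [9].

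**(T2) Entropy of sums** [13]. For i.i.d. $X_1,\dots,X_K$ in $\mathbb F_2^m$,
$$H(X_1+\dots+X_K)\le H(X_1)+(K-1)\bigl(H(X_1+X_2)-H(X_1)\bigr).$$

**(T3) Change of measure.** For $\psi>0$, we have $\mathbb E_P\log\psi\le D(P\|Q)+\log\mathbb E_Q\psi$. With McDiarmid's inequality, this has the following consequence [16]. Let $E$ consist of $m$ independent bits. Suppose each function $F_b$ changes by at most $c$ when one bit changes, and put $\bar F_b=\mathbb EF_b(E)$. Then, for any random index $B$,
$$\mathbb EF_B(E)\le\mathbb E\bar F_B+c\sqrt{m\,I(B;E)}.$$

## III. Identification Guarantees from the Subspace Distance

Let $n\to\infty$ with $k/n\to R\in(0,1)$ and $j/(k+j)\to\lambda>0$, where $j\le r:=\min\{k,n-k\}$. When $\lambda>h$, define
$$N_0=\frac{k(r-j)}{r-h(k+r)}.$$
The denominator is then positive and of order $n$.

**Theorem 1.** *Fix $\varepsilon>0$.*

1. *If $\lambda>h$ and $N\ge N_0+\varepsilon n$, then $P_e(\mathfrak C,N)\to0$ uniformly over all $(n,k,j)$ families.*
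2. *If $\lambda>h$, there are $(n,k,j)$ families on which every decoder has average error tending to $1$ for $N\le N_0-\varepsilon n$.*
3. *If $\lambda<h$, there are $c>0$ and $(n,k,j)$ families of two codes whose optimal average error tends to $1/2$ for $N\le2^{cn}$.*

**Remark 1.** Suppose $\lambda>h$ and $N\le k\le n/2$, and put $\rho=k-N$. The condition $N>N_0$ reads
$$2hN+\rho<j.$$
Comparing with (1), the BSC costs as much as an error of rank $hN$, although its error matrix has rank $N$ with high probability.

### A. A Bound for Small Families

We begin with a finite-length bound. Its exponent is Gallager's random coding exponent [15] for length $k+j$ and dimension $k$, but it holds for every family. Write $h_\alpha=(1-\alpha)^{-1}\log(p^\alpha+(1-p)^\alpha)$.

**Theorem 2.** *For an $(n,k,j)$ family of $M$ codes and any $\alpha\in[1/2,1)$, maximum-likelihood identification has worst-case error at most*
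$$M\,2^{-N\frac{1-\alpha}{\alpha}\left(j-(k+j)h_\alpha\right)}.$$

*Proof.* Take distinct members $C,C'$, and write $\dim(C+C')=k+i$, so that $i\ge j$. Keep only an information set of $C+C'$. This can only increase the Bhattacharyya coefficient of the two output laws.

The punctured codes have dimension $k$ and together span $\mathbb F_2^{k+i}$. Their two syndrome maps are therefore jointly onto $\mathbb F_2^i\times\mathbb F_2^i$. If $q,q'$ are the laws of the two syndromes of the noise, the coefficient for one word equals
$$2^{-i}\sum_s\sqrt{q(s)}\sum_s\sqrt{q'(s)}.$$
Hölder's inequality and subadditivity of $x^\alpha$ give
$$\sum_s\sqrt{q(s)}\le2^{i(1-\frac1{2\alpha})}\bigl(p^\alpha+(1-p)^\alpha\bigr)^{\frac{k+i}{2\alpha}},$$
and the same holds for $q'$. The coefficient is thus at most $2^{-\frac{1-\alpha}{\alpha}(i-(k+i)h_\alpha)}$, which decreases in $i$. Multiply over the $N$ words and take a union bound. ∎

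If $\lambda>h$, choosing $\alpha$ near $1$ gives error at most $M2^{-\Omega(nN)}$. So $\Omega(n)$ words resolve any list of $2^{o(n^2)}$ candidates. The remaining task is to produce such a list.

### B. Denoising Modulo a Subspace

Let $\mathbf e$ be one noise word. For a subspace $V$, put
$$Q(V)=H(\mathbf e\mid\mathbf e\bmod V),\qquad J(V)=\dim V-Q(V).$$
These are the equivocation and the mutual information when a uniform word of $V$ is sent. The received word then has entropy $J(V)+nh$.

**Theorem 3.** *Fix $\tau,\xi>0$ and let $n$ be sufficiently large. For every $k$ and every random $k$-dimensional code $\mathcal C\subseteq\mathbb F_2^n$, there are an integer $t\in[\tau n,(\tau+\xi)n]$ and a random subspace $W$ such that, with $t$ transmitted words,*
$$H(W,\,Z\bmod W\mid Y)\le\xi n^2, \tag{3}$$
$$I(W;Z,E\mid\mathcal C)\le\xi n^2, \tag{4}$$
$$H(Y\mid W,\,Z\bmod W)\ge t\bigl(\mathbb EJ(W)+nh\bigr)-\xi n^2. \tag{5}$$

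We first record some properties of $Q$ and $J$. For $V'\subseteq V$,
$$Q(V)-Q(V')=H(\mathbf e\bmod V'\mid\mathbf e\bmod V)\in[0,\dim(V/V')],$$
so both functions are monotone. Submodularity of entropy gives
$$Q(U+V)+Q(U\cap V)\ge Q(U)+Q(V).$$
Finally, $\mathbf e$ is determined by $\mathbf e\bmod V$ together with its entries on an information set of $V$. Hence
$$J(V)\ge(1-h)\dim V. \tag{6}$$

**Definition 1.** Fix $\theta\in(0,1)$.

- The *core* of $G$ is the largest maximizer of $Q(V)-\theta\dim V$ over $V\subseteq G$.
- The *closure* $\operatorname{cl}V$ is the largest maximizer of $\theta\dim W-J(W)$ over $W\supseteq V$.
- A subspace $V$ is *ambiguous* if $Q(V)-Q(V')\ge\theta\dim(V/V')$ for every $V'\subseteq V$.

Both objectives are supermodular. Their maximizers are therefore closed under sums, and largest maximizers exist.

**Lemma 1.** *(a) Cores are ambiguous, and $Q(G)\le Q(\operatorname{core}G)+\theta n$. If $G'\subseteq G$, then $\operatorname{core}G'\subseteq\operatorname{core}G$.*

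*(b) We have $J(\operatorname{cl}V)\le J(V)+\theta n$. If $V'\subseteq V''$ and $J(V'')-J(V')<\theta$, then $\operatorname{cl}V'=\operatorname{cl}V''$.*

*Proof.* The first sentence of each part follows from maximality.

For (a), let $\psi=Q-\theta\dim$, and let $V,V'$ be the cores of $G,G'$. Then
$$\psi(V+V')\ge\psi(V)+\psi(V')-\psi(V\cap V')\ge\psi(V),$$
so $V'\subseteq V$.

For (b), let $W=\operatorname{cl}V'$. Then
$$J(W+V'')-J(W)\le J(V'')-J(V''\cap W)<\theta.$$
Maximality forces $V''\subseteq W$, and hence $W=\operatorname{cl}V''$. ∎

Specifying a subspace of codimension $c$ can take about $nc$ bits. The next lemma shows that inside an ambiguous space, its closure takes far fewer. The iteration over large Fourier coefficients is taken from the approximate duality argument of Ben-Sasson, Lovett and Ron-Zewi [11].

**Lemma 2.** *For all $\theta,\gamma>0$ there is $\zeta>0$ such that the following holds for large $n$. If $V$ is ambiguous and $c\le\zeta n$, the subspaces of codimension $c$ in $V$ have at most $2^{\gamma nc}$ distinct closures.*

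*Proof.* Send a uniform word $X\in V$, receiving $X+\mathbf e$. Let $X'$ be a conditionally independent sample from the posterior of $X$. For a linear functional $f$ on $V$, put
$$\varphi(f)=\mathbb E(-1)^{f(X+X')}=\mathbb E\Bigl[\mathbb E\bigl[(-1)^{f(X)}\mid X+\mathbf e\bigr]^2\Bigr]\ge0.$$

*Step 1: few functionals have large $\varphi$.* Take a large integer $m$. Set
$$\alpha=2^{-m-2}/m,\qquad \epsilon_0=2^{-\alpha n},\qquad \epsilon_{a+1}=\epsilon_a^2/2,\qquad \mathcal U_a=\{f:\varphi(f)\ge\epsilon_a\}.$$
For large $n$ we have $\epsilon_m^2\ge2^{-n/m}$. The sets $\mathcal U_a$ increase and contain $0$. Thus some $a<m$ satisfies $|\mathcal U_{a+1}|\le2^{n/m}|\mathcal U_a|$.

By Cauchy–Schwarz, the average of $\varphi(f+f')$ over $f,f'\in\mathcal U_a$ is at least $\epsilon_a^2$. At least an $\epsilon_{a+1}$ fraction of these pairs therefore have their sum in $\mathcal U_{a+1}$. By Cauchy–Schwarz again, $\mathcal U_a$ satisfies the hypothesis of (T1) with $K=2^{2n/m}$.

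Let $f_0+D$ be the resulting coset, and let $V_1\subseteq V$ be the common kernel of $D$. Then
$$\Pr(X+X'\in V_1)\ge\frac1{|D|}\sum_{f\in f_0+D}\varphi(f)\ge\epsilon_aK^{-c_0}\ge K^{-c_0-1}.$$
The left side equals $\mathbb E2^{-F(\mathbf e)}$, where
$$F(v)=\log\frac{\Pr(\mathbf e\in v+V)}{\Pr(\mathbf e\in v+V_1)}\ge0.$$
Changing one bit changes $F$ by at most $2\log\frac{1-p}{p}$. McDiarmid's inequality gives
$$\mathbb E2^{-F}\le2^{-\mathbb EF/2}+e^{-\Omega((\mathbb EF)^2/n)},$$
so $\mathbb EF=O(n/\sqrt m)$, with a constant depending only on $p$.

Ambiguity gives $\mathbb EF=Q(V)-Q(V_1)\ge\theta\dim D$. Also $|\mathcal U_0|\le|\mathcal U_a|\le K^{c_0}|D|$. Choosing $m$ large therefore ensures $|\mathcal U_0|\le2^{\gamma n}$.

*Step 2: only these functionals affect the closure.* Put $\zeta=\alpha/2$. Let $V'\subseteq V$ have codimension $c\le\zeta n$ and annihilator $D'$. Let $D''$ be the span of $D'\cap\mathcal U_0$, with common kernel $V''\supseteq V'$.

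Let $\pi$ be the posterior law of $X\bmod V'$, and let $\bar\pi$ be its average over translations by $V''$. Parseval's identity gives
$$\mathbb E\|\pi-\bar\pi\|_1^2\le\sum_{f\in D'\setminus D''}\varphi(f)\le2^{-\alpha n/2}.$$
Both laws live on at most $2^n$ points. By continuity of entropy,
$$J(V'')-J(V')=\mathbb E[H(\bar\pi)-H(\pi)]<\theta$$
for large $n$. Lemma 1 now gives $\operatorname{cl}V'=\operatorname{cl}V''$. There are at most $|\mathcal U_0|^c$ choices for $D''$. ∎

The next lemma converts low entropy of codewords into a small subspace containing the code. It combines the entropic Balog–Szemerédi–Gowers argument [12] with the device of revealing a few samples to reduce correlations [14].

**Lemma 3.** *For each $\epsilon\in(0,1)$ there is $\eta>0$ such that the following holds for large $u$ and $n$. Let $\mathcal C$ be a random $k$-dimensional code and $O$ a finite random variable. Let $Z$ have $u$ rows in $\mathcal C$, with $H(Z\mid\mathcal C,O)\ge u(k-\eta n)$. Then some random subspace $G\supseteq\mathcal C$ satisfies*
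$$H(G\mid O,Z)\le\epsilon n^2,\qquad\mathbb E\dim G\le\frac{H(Z\mid O)}u+\epsilon n.$$

*Proof.* Multiply $Z$ on the left by an independent uniform invertible matrix. Call the result $X$, with rows $X_1,\dots,X_u$. Then $H(X\mid\mathcal C,O)\ge H(Z\mid\mathcal C,O)$, and
$$H(X\mid O)\le I(\mathcal C;Z\mid O)+uk\le H(Z\mid O)+\eta un.$$
For $0\le s<u$, put
$$O_s=(O,X_1,\dots,X_s),\qquad m_s=H(X_{s+1}\mid O_s),\qquad d_s=k-H(X_{s+1}\mid\mathcal C,O_s).$$
The $m_s$ are nonincreasing. The $d_s$ are nonnegative and sum to at most $\eta un$.

Fix $s\ge1$. Given $O_s$, draw $K$ independent copies $(C^{(a)},X^{(a)})$ of $(\mathcal C,X_{s+1})$. By invariance under row operations, each of $X_s$, $X^{(a)}$ and $X^{(a)}+X_s$ has entropy $m_{s-1}$ given $O_{s-1}$.

The pairs $(X^{(1)},X^{(2)})$ and $(X^{(1)}+X_s,X^{(2)}+X_s)$ each determine $X^{(1)}+X^{(2)}$. Their joint entropy given $O_{s-1}$ is $m_{s-1}+2m_s$. Submodularity yields
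$$H(X^{(1)}+X^{(2)}\mid O_s)\le3m_{s-1}-2m_s.$$
By (T2), the sum of all $K$ copies has entropy at most $m_s+3K(m_{s-1}-m_s)$ given $O_s$.

Let $G_0=\sum_aC^{(a)}$. Given $O_s$ and the codes $C^{(a)}$, the tuple $(X^{(a)})_a$ has entropy $K(k-d_s)$. The sum map has fibers of size $2^{Kk-\dim G_0}$. Therefore
$$\mathbb E\dim G_0\le m_s+3K(m_{s-1}-m_s)+Kd_s.$$
Averaging over $1\le s<u$, we may fix $s$ so that
$$\mathbb E\dim G_0\le\frac{H(Z\mid O)}u+(2K+1)\eta n+\frac{3Kn}{u-1}.$$

Put $G=G_0+\mathcal C$. The codes $\mathcal C,C^{(1)},\dots,C^{(K)}$ are exchangeable, so $\mathbb E\dim(G/G_0)\le n/K$. The space $G_0$ is a function of $(O,Z)$ and independent randomness $\omega$. Hence
$$H(G\mid O,Z,\omega)\le n^2/K+\log(n+1).$$
Choose $K\ge16/\epsilon^2$ and then $\eta$ small. For large $u,n$, some fixed value of $\omega$ gives
$$\mathbb E\dim G+\frac{\sqrt K}{n}H(G\mid O,Z)\le\frac{H(Z\mid O)}u+\epsilon n\le2n.$$
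Both claims follow. ∎

*Proof of Theorem 3.* Suppose the theorem fails along a sequence of random codes with $n\to\infty$. We construct $t$ and $W$ along a subsequence. Put $\Lambda=\tau+\xi+1$ and $\epsilon=\xi/(8\Lambda)$.

*Step 1: a stable subspace containing the code.* For positive rationals $\sigma,x$, let $\mu_n(\sigma,x)$ be the infimum of $\mathbb E\dim G/n$ over random subspaces $G\supseteq\mathcal C$ whose entropy, given $\lfloor\sigma n\rfloor$ received words, is at most $xn^2$. This is nonincreasing in both arguments.

Pass to a subsequence on which all these numbers converge, to $\mu(\sigma,x)$. The function $\mu(\sigma)=\sup_x\mu(\sigma,x)$ is nonincreasing and bounded. We can therefore choose rationals $\tau<\sigma_0<\sigma_1<\tau+\xi$ and $0<\beta\le\epsilon$ with
$$\mu(\sigma_1,\beta)\ge\mu(\sigma_0)-2\epsilon.$$
Put $w=\sigma_1-\sigma_0$, and choose further constants in this order:

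- $\theta=\beta/(8\Lambda)$;
- $\eta\le\beta$, from Lemma 3 with accuracy $\beta/4$;
- $\zeta$, from Lemma 2 with $\gamma=\eta w/9$;
- an integer $q\ge\max\{1/\theta,\,6/(\eta\zeta)\}$.

Divide the words into blocks of size $u=\lfloor wn/(q+1)\rfloor$, and let $\ell_0=\lceil\sigma_0n/u\rceil$. Then $\ell_0$ is bounded, $(\ell_0+q)u\le\sigma_1n$, and $u\le\beta n/4$. Fix a rational $x_0>0$ with $2^{\ell_0+q}x_0\le\beta/4$.

Take a near-minimizer for $\mu_n(\sigma_0,x_0)$, viewed as a randomized function of the code and the received words. For each set $S$ of $\ell_0$ blocks, apply it to the words of $S$ with fresh randomness, obtaining $G_S$. For larger $S$, let $G_S$ be the intersection of these spaces over all $\ell_0$-subsets of $S$.

For large $n$, the choice of $\beta$ has the following consequence. If $G^*\supseteq\mathcal C$ has entropy at most $\beta n^2$ given at most $\sigma_1n$ received words, then
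$$\mathbb E\dim G^*\ge\mathbb E\dim G_S-3\epsilon n. \tag{7}$$

*Step 2: the choice of $W$.* The cores of the $G_S$ shrink as $S$ grows, and their expected dimensions depend only on $|S|$. For some $\ell\in(\ell_0,\ell_0+q]$, the expected drop between sizes $\ell-1$ and $\ell$ is thus at most $n/q$. Use the $t=\ell u$ words in blocks $[\ell]=\{1,\dots,\ell\}$, and define
$$V=\operatorname{core}G_{[\ell]},\qquad W=\operatorname{cl}V.$$
For a block $s\in[\ell]$, put
$$G_s=G_{[\ell]\setminus\{s\}},\qquad V_s=\operatorname{core}G_s,\qquad c_s=\dim(V_s/V).$$
Thus $\mathbb Ec_s\le n/q\le\theta n$.

Write $T_s=(Z_s,E_s)$ for the data in block $s$, and use the subscript $-s$ for the other blocks. Given $\mathcal C$, the pair $(T_{-s},G_s)$ is independent of $T_s$. Also, $E_s$ is independent of $G_s$.

*Step 3: proof of (3).* Since $\mathcal C\subseteq G_s$, we have $Y_s\equiv E_s\pmod{G_s}$. Given $Y_s$ and $G_s$, Lemma 1 shows that $Z_s\bmod V_s$ has entropy at most $u\theta n$. Once $V$ is known, another $uc_s$ bits specify $Z_s\bmod V$, and hence $Z_s\bmod W$. The spaces $G_S$ determine $V$ and $W$, so
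$$H\bigl((G_S)_{S\subseteq[\ell]},W,Z\bmod W\mid Y\bigr)\le\frac{\beta n^2}4+2t\theta n\le\frac{\beta n^2}2. \tag{8}$$

*Step 4: proof of (4).* Condition on $(\mathcal C,T_{-s},G_s)$ and reveal $c_s$. If $c_s\le\zeta n$, Lemma 2 leaves at most $2^{\gamma nc_s}$ possibilities for $W$. Otherwise, we use the fact that $T_s$ consists of $2un$ bits. The second case has probability at most $1/(q\zeta)$. Since $n/q\le3u/w$ for large $n$,
$$I(W,T_{-s},G_s;T_s\mid\mathcal C)\le\log(n+1)+\frac{\gamma n^2}q+\frac{2un}{q\zeta}\le\eta un. \tag{9}$$
The chain rule over blocks gives $I(W;Z,E\mid\mathcal C)\le\eta tn\le\xi n^2$.

*Step 5: proof of (5).* Fix $s$ and put $O=(Y_{-s},G_s,W,Z_{-s}\bmod W)$. By (9),
$$H(Z_s\mid\mathcal C,O)\ge u(k-\eta n),\qquad H(E_s\mid Z_s,O)\ge un(h-\eta).$$
Apply Lemma 3 to $Z_s$, obtaining $G^*$. By (8),
$$H(G^*\mid Y)\le\beta n^2/2+un+\beta n^2/4\le\beta n^2.$$
So (7) applies to $G^*$. Together with the dimension bound of Lemma 3, it gives
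$$H(Z_s\mid O)\ge u(\mathbb E\dim G_s-4\epsilon n).$$
The rows of $Z_s$ lie in $G_s$, and $V\subseteq G_s\cap W$. Hence
$$H(Z_s\bmod W\mid O)\le u\,\mathbb E(\dim G_s-\dim V),$$
$$H(Z_s\mid Y_s,O)\le u\,\mathbb EQ(G_s)\le u(\mathbb EQ(V)+2\theta n).$$
Combining these estimates and using Lemma 1(b),
$$\begin{aligned}
H(Y_s\mid O,Z_s\bmod W)&\ge H(Z_s\mid O)-H(Z_s\bmod W\mid O)\\
&\qquad+H(E_s\mid Z_s,O)-H(Z_s\mid Y_s,O)\\
&\ge u\bigl(\mathbb EJ(V)+nh-7\epsilon n\bigr)\\
&\ge u\bigl(\mathbb EJ(W)+nh-8\epsilon n\bigr).
\end{aligned}$$
The conditioning on the left includes $W$, all of $Z\bmod W$, and every other received block. Summing over $s$ therefore proves (5). ∎

### C. Proof of the Identification Guarantee

We prove part 1 of Theorem 1. Fix any prior on an $(n,k,j)$ family. Apply Theorem 3 with $\tau=\lim N_0/n+\varepsilon/4$ and a small $\xi\le\min\{1,\varepsilon/4\}$. For large $n$, it uses $t\ge N_0+\varepsilon n/5$ words and leaves at least $\varepsilon n/3$ unused. Implied constants below do not depend on $\xi$, the family or the prior.

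Put
$$\Sigma=(W,Z\bmod W),\qquad B=\mathcal C\cap W,\qquad b=\dim B,\qquad i=\dim W-b,$$
and let $\Delta=J(W)-J(B)$. By monotonicity and (6),
$$\Delta\ge\bigl((1-h)i-hb\bigr)_+. \tag{10}$$

*Step 1: the information carried along $W$.* The pair $(\mathcal C,\Sigma)$ determines $Z\bmod B$. Hence
$$H(Y\mid\mathcal C,\Sigma)\le t\,\mathbb Eb+H(E\bmod B\mid B).$$
For a fixed subspace $B$, let $F_B(E)$ be minus the log-probability of $E\bmod B$ under independent noise. It changes by at most $\log\frac{1-p}p$ when one bit changes. Gibbs' inequality gives $H(E\bmod B\mid B)\le\mathbb EF_B(E)$, and (4) gives $I(B;E)\le\xi n^2$. By (T3),
$$H(Y\mid\mathcal C,\Sigma)\le t(\mathbb EJ(B)+nh)+O(\sqrt\xi\,n^2).$$

Let $\nu$ count the members $C'$ with $\dim(C'\cap W)=b$ and $\langle Z\rangle\subseteq C'+W$. This list contains $\mathcal C$ and is determined by $(\Sigma,b)$. Thus $H(\mathcal C\mid\Sigma)\le\mathbb E\log\nu+\log(n+1)$. Using (3) and (5),
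$$\begin{aligned}
H(\mathcal C\mid Y)&\le H(\Sigma\mid Y)+H(\mathcal C\mid\Sigma)+H(Y\mid\mathcal C,\Sigma)-H(Y\mid\Sigma)\\
&\le\mathbb E[\log\nu-t\Delta]+O(\sqrt\xi\,n^2).
\end{aligned}\tag{11}$$
We show that the expectation in (11) is at most $O(\sqrt\xi\,n^2)$.

*Step 2: two estimates.* Let
$$T=W+\langle Z\rangle,\qquad a=\dim(T/W),\qquad y=\min\{t,k-b\}-a\ge0.$$
Given $\mathcal C$ and $W$, view $Z\bmod W$ as a $t\times(k-b)$ matrix of rank $a$. The fraction of matrices with this rank is at most $4\cdot2^{-(t-a)(k-b-a)}\le4\cdot2^{-y^2}$. On the other hand, (4) gives $H(Z\mid\mathcal C,W)\ge tk-\xi n^2$. Therefore $\mathbb Ey^2\le\xi n^2+O(\log n)$, and
$$\mathbb Ey=O(\sqrt\xi\,n). \tag{12}$$

Next, the inequality $k(i-j)\le t((1-h)i-hk)$ holds at $i=j$ because $\lambda>h$. It holds at $i=r$ because $t\ge N_0$. By linearity and (10),
$$k(i-j)_+\le t\Delta\qquad\text{whenever }i\le r. \tag{13}$$

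*Step 3: the case $n\ge2k$.* Here $r=k$ and $t(1-2h)\ge L$, where $L=k-j$. With probability $1-o(1)$ we have $\operatorname{rank}Z>L$. The complementary event contributes $o(n^2)$ to (11), so assume this rank condition.

Each listed code meets $T$ in dimension $k'=b+a\ge\operatorname{rank}Z>L$, and $\dim T=k'+i$. These intersections are distinct and form a $(k'+i,k',j')$ family, with $j'=k'-L$. If $\nu=1$ there is nothing to prove. Otherwise $i\ge j'$, and (2) gives
$$\log\nu\le2+\min\{i(L+1),\ k'(i-j'+1)\}. \tag{14}$$

If $b\le i+y$, then (10) gives $t\Delta\ge Li-ty$, and we use the first bound in (14).

Suppose instead that $b>i+y$. We cannot have $t\le k-b$, since that would give
$$i\ge j'=b+t-y-L\ge b-y.$$
Hence $k'=k-y$ and $j'=j-y$. Since $i<b\le r$, we may use (13) and the second bound in (14).

In both cases $\log\nu\le t\Delta+O(n(y+1))$, and (12) gives the claim.

*Step 4: the case $n<2k$.* Here $r=n-k$ and $i\le r$. Consider members $C'\ne\mathcal C$ with $\dim(C'\cap W)=b$, and classify them by
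$$x=\dim(\mathcal C+C'+W)-(k+i).$$
There are at most $4\cdot2^{x(r-i-x)}$ choices for $\mathcal C+C'+W$. By (2), each choice that occurs contains at most $4\cdot2^{k(i+x-j+1)}$ members. A uniform word of $\mathcal C$ lies in $C'+W$ with probability $2^{-x}$.

Let $\nu_x$ count the listed members of type $x$, so that $\nu=1+\sum_x\nu_x$. If $Z$ were independent of $W$ given $\mathcal C$, the conditional mean of $\nu_x$ would be at most $2^{g(x)+k+4}$, where
$$g(x)=x(r-i-x)+k(i+x-j)-tx.$$
By (T3) and (4),
$$\mathbb E\log\Bigl(1+\sum_x\nu_x2^{-g(x)}\Bigr)\le\xi n^2+O(n).$$
In view of (12), it suffices to show that $g(x)\le t\Delta+ny$ whenever $\nu_x>0$.

For such $x$, some $C'$ satisfies $T\subseteq(\mathcal C+W)\cap(C'+W)$. Comparing dimensions gives $x\le k-b-a$.

If $t>k-b$, this says $x\le y$. Then $g(x)\le k(i-j)+ny$, and (13) applies.

If $t\le k-b$, it gives $x\le k-t+y$. Put $z=r-i-x\ge0$. Since $t\ge N_0$, we have $k(r-j)\le t(r-hn)$, and hence
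$$g(x)\le-z(k-x-t)+t(i-hn)\le ny+t\Delta.$$
The last step uses $i+b\le n$ and (10).

*Step 5: exact identification.* We have shown that $H(\mathcal C\mid Y)=O(\sqrt\xi\,n^2)$. Keep the codes with posterior probability at least $2^{-\xi^{1/4}n^2}$. There are at most $2^{\xi^{1/4}n^2}$ of them. By Markov's inequality, the true code is among them with probability $1-O(\xi^{1/4})$.

Apply Theorem 2 to this list, using the remaining words. For sufficiently small $\xi$, the additional error is $2^{-\Omega(n^2)}$. Since $\xi$ is arbitrary and the estimates are uniform over priors and families, part 1 follows. ∎

## IV. Tightness of the Guarantees

Both constructions have length at most $n$ and are padded with zero coordinates, which carry no information.

*Proof of Theorem 1, part 2.* Put $m=k+r$. Let $\mathcal M$ be a Gabidulin code [17] of $k\times r$ binary matrices with rank distance $j$. It has $M=2^{k(r-j+1)}$ elements. For any matrix $A_0$, the row spaces of
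$$[\,I_k\mid A_0+A\,],\qquad A\in\mathcal M,$$
form an $(m,k,j)$ family [5].

Choose $A_0$ uniformly. Each member then contains a given nonzero vector with probability at most $2^{-r}$. There are $2^{hm+o(n)}$ typical noise words, and $r-hm=\Omega(n)$. By a union bound, the syndrome determines the noise with probability $1-o(1)$. By Fano's inequality, we may fix $A_0$ so that $\mathbb EQ(\mathcal C)=o(n)$ for a uniform member $\mathcal C$.

Let $P_{\mathcal C}$ be the law of one received word. For a received word $\mathbf y$ with noise $\mathbf e$,
$$\log\frac{P_{\mathcal C}(\mathbf y)}{2^{-m}}=r+\log P(\mathbf e)-\log P(\mathbf e\mid\mathbf e\bmod\mathcal C).$$
The last term, including its sign, is nonnegative and has mean $o(n)$. By Chebyshev's and Markov's inequalities, the sum $\imath$ of these log-likelihood ratios over $N\le N_0$ words is $N(r-hm)+o(n^2)$ in probability.

For every real $v$, any decoder succeeds with probability at most $\Pr(\imath>v)+2^v/M$. If $N\le N_0-\varepsilon n$, then $\log M-N(r-hm)=\Omega(n^2)$. Taking $v$ midway between $N(r-hm)$ and $\log M$ makes both terms vanish. ∎

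*Proof of Theorem 1, part 3.* Put $m=k+j$, so that $hm-j=\Omega(n)$. Choose independent uniform $j\times m$ parity-check matrices $H_1,H_2$. Since $2j\le m$, their rows are jointly independent with probability greater than $1/4$. On that event, their kernels have dimension $k$ and subspace distance $2j$.

Condition the noise on having weight at least $(p-\epsilon)m$, for a small fixed $\epsilon>0$. This changes its law by $2^{-\Omega(n)}$ in total variation and gives it min-entropy $j+\Omega(n)$. By the leftover hash lemma [18] and Markov's inequality, both syndromes are $2^{-\Omega(n)}$-close to uniform with probability $1-o(1)$.

Fix matrices with both properties. The two laws of a received word are then within $2^{-c'n}$ of each other, for some $c'>0$. The laws of $N$ words are within $N2^{-c'n}$, which tends to zero for $N\le2^{c'n/2}$. ∎

**Remark 2.** For $p=0.01$ and $k\le n/2$, the distance threshold is $j/k\approx0.088$. Above it, about $1.193(k-j)$ words suffice for every family, and the constant cannot be lowered.

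## V. Conclusion and Future Work

Above a sharp threshold, subspace distance alone protects a code family against independent bit flips. Among families with the same length, dimension and distance, translates of lifted Gabidulin codes are the hardest to identify, to first order.

The proof requires $n=O(k)$, gives no useful convergence rate, and does not provide an efficient decoder. It would be valuable to reach $N_0$ efficiently for particular families, to treat the boundary case $\lambda=h$, and to extend Theorem 3 to other symmetric channels.
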